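# Polylogarithmically Many OPINE Coordinates Suffice for One-Dimensional Forced Burgers Turbulence, Uniformly in the Viscosity

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper orthogonal decomposition (POD) converges slowly on flows with moving shocks. OPINE, which applies POD after an invertible nonlinear change of coordinates, does much better in experiments on forced Burgers turbulence at moderate viscosity. We prove that the advantage of this representation survives the inviscid limit. We consider the stationary, zero-mean, one-dimensional periodic Burgers equation with viscosity $\nu\in(0,1]$. The forcing is homogeneous, white in time, and acts on finitely many wavenumbers, including the first. For each $r$ there is one invertible map after which $r$ POD modes give mean squared error at most $C\exp(-cr^{1/5})$ at all these viscosities. It consists of two additive coupling layers, and both it and its inverse are 6-Lipschitz. Plain POD has error of order $1/r$ for $r\le c/\nu$. Conversely, at sufficiently small viscosity, no autoencoder with $r\ge2$ coordinates and condition number at most $e^r$ has error below $\exp(-Cr\log r)$. The results concern the existence of the map and do not cover its training.

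## 1 Introduction

The degrees of freedom of a turbulent flow are usually counted by dividing the domain into cells of the dissipation length. This count diverges with the Reynolds number. Linear reduction does little to change it, because the POD modes of a homogeneous flow are Fourier modes and its energy spectrum decays algebraically. Nonlinear reduction rests on the hope that a much smaller description exists.

Ouyang, Ke, and Wang (2026) give evidence for this hope. Their method, OPINE, learns an invertible map and performs POD on the transformed field. On Burgers turbulence with white-in-time forcing of three wavenumbers and viscosity $0.07$, it lowers the normalized error at 32 coordinates from $1.2\times10^{-3}$ to $2.2\times10^{-6}$. They list the moderate Reynolds numbers of their data as a limitation.

There are two reasons to doubt that such a gain persists. Shocks sharpen as the viscosity vanishes, and the available uniform regularity gives only algebraic rates, even for stable nonlinear methods. Moreover, the flow is driven by Brownian paths, which cost a power of $1/\varepsilon$ bits to describe to accuracy $\varepsilon$.

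Our main idea is to encode the *propagator* of the flow instead of the state or the forcing. Over a short time, the logarithm of the Cole–Hopf kernel, multiplied by the viscosity, is analytic in a strip whose width does not depend on the viscosity. This holds regardless of the shocks in the state. A snapshot is determined, to accuracy $\varepsilon$, by polylogarithmically many such kernels. Under the assumptions of Section 3.1, our contributions are:

- **Entropy:** a snapshot can be stored with root mean squared error $\varepsilon$ in $O(\log^5(1/\varepsilon))$ bits, using one codebook for all $\nu\in(0,1]$ (Theorem 1).
- **Separation from POD:** a well-conditioned OPINE model attains this error with $O(\log^5(1/\varepsilon))$ coordinates, whereas POD needs order $\varepsilon^{-2}$ modes once $\nu\le c\varepsilon^2$ (Theorem 2 and Proposition 3).
- **Lower bound:** as $\nu\to0$, autoencoders of bounded condition number need at least order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ coordinates (Theorem 4).

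## 2 Related Work

The results draw on nonlinear approximation, on the entropy of conservation laws, and on the theory of the stochastic Burgers equation.

**Nonlinear model reduction.** Slow linear convergence for waves is well documented (Greif and Urban, 2019). Nonlinear methods provably overcome it on shock families generated by finitely many parameters (Lanthaler et al., 2023). We know of no earlier faster-than-algebraic rate for the stationary measure of a white-forced turbulence model that is uniform in the viscosity. Our passage from a codebook to Lipschitz encoders and decoders is that of Cohen et al. (2022, Theorem 4.1). Combining the two maps into an invertible one goes back to Klee (1955); see also Mahabadi et al. (2018).

**Entropy of conservation laws.** For the inviscid equation with arbitrary bounded, compactly supported data, the solution set at a positive time has $\varepsilon$-entropy of order $1/\varepsilon$ in $L^1$ (De Lellis and Golse, 2005; Ancona et al., 2012). Theorem 1 shows that the states typically produced by large-scale forcing are far simpler than this worst case.

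**Stochastic Burgers turbulence.** Sinai (1991) used the Cole–Hopf transformation to study the stationary state. E et al. (2000) constructed its inviscid counterpart and showed that its snapshots are piecewise smooth. The $k^{-2}$ spectrum behind Proposition 3 is known (Boritchev and Kuksin, 2021). We also need exponential loss of memory uniformly in $\nu$. The published rates that we know are slower, depend on $\nu$, or concern $\nu=0$ (Boritchev, 2018), so we include a proof. Our lower bound follows the Malliavin approach to densities under degenerate forcing (Mattingly and Pardoux, 2006), with explicit dependence on the dimension.

## 3 Method

### 3.1 Flow

Let $H$ be the space of zero-mean functions in $L^2(\mathbb R/2\pi\mathbb Z)$, with norm $\|\cdot\|$. For $\nu\in(0,1]$ we consider

$$
du+uu_x\,dt=\nu u_{xx}\,dt+dF_x,\qquad 
F(t,x)=\sum_{k=1}^K b_k\bigl(B_k(t)\cos kx+B_{-k}(t)\sin kx\bigr).\tag{1}
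$$

The $B_{\pm k}$ are independent standard Brownian motions, and $b_1\ne0$. **These assumptions hold throughout.** Constants $c,C>0$ depend only on $K$ and $b_1,\dots,b_K$, and may change from line to line. We put $\kappa=\sum_k k^2b_k^2$.

We use the following known facts (E et al., 2000; Boritchev and Kuksin, 2021). Equation (1) is well posed in $H$, and its solutions are smooth in $x$ at positive times. It has a unique stationary measure $\mu_\nu$. As $\nu\to0$, the measures $\mu_\nu$ converge weakly on $H$ to a measure $\mu_0$ that is stationary for the entropy solutions of the inviscid equation.

### 3.2 Representation

Let $f:H\to H$ be a bi-Lipschitz bijection and let $u$ have law $\mu_\nu$. Let $\Pi_r$ be the rank-$r$ POD projection of $f(u)$. It is the orthogonal projection onto an affine subspace of dimension $r$ with the least mean squared distance from $f(u)$. The OPINE error is

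$$
\mathcal E_r(f,\nu)=\mathbb E\,\bigl\|u-f^{-1}(\Pi_rf(u))\bigr\|^2 .
$$

Plain POD is the case $f=\mathrm{id}$.

### 3.3 Invertible Map

Let $\mathcal C\subset H$ be finite, and suppose $r\ge C_0\log|\mathcal C|$ for a large absolute constant $C_0$. Choose an $r$-dimensional subspace $V\subset H$ orthogonal to $\mathcal C$.

The lemma of Johnson and Lindenstrauss (1984) gives a map $g:\mathcal C\to V$ that multiplies every distance by a factor in $[1/2,1]$. By the theorem of Kirszbraun (1934), $g$ extends to a 1-Lipschitz map $V^\perp\to V$, and its inverse extends to a 2-Lipschitz map $h:V\to V^\perp$. On $H=V^\perp\oplus V$, let $f$ apply the two additive coupling layers

$$
(a,b)\mapsto(a,\;b+g(a)),\qquad (a,b)\mapsto(a-h(b),\;b)
$$

in this order. Both $f$ and $f^{-1}$ are 6-Lipschitz, and $f(\mathcal C)\subset V$. The POD subspace of $f(u)$ is at least as good as $V$, so

$$
\mathcal E_r(f,\nu)\le 6^2\,\mathbb E\operatorname{dist}(f(u),V)^2\le 6^4\,\mathbb E\operatorname{dist}(u,\mathcal C)^2 .\tag{2}
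$$

## 4 Results

We address four questions: how accurate OPINE can be uniformly in the viscosity (**Q1**), how POD compares (**Q2**), what limits every stable autoencoder (**Q3**), and whether the coordinates admit closed dynamics (**Q4**).

### 4.1 Accuracy of OPINE

The main estimate is proved in Appendices A and B.

**Theorem 1 (Uniform codebook).** *For every integer $\ell\ge1$ there is a finite set $\mathcal C_\ell\subset H$ such that*

$$
\log|\mathcal C_\ell|\le C\ell^5,\qquad 
\sup_{0<\nu\le1}\int\operatorname{dist}(u,\mathcal C_\ell)^2\,d\mu_\nu(u)\le Ce^{-\ell}.
$$

It answers Q1.

**Theorem 2 (Uniform convergence of OPINE).** *For every $r\ge1$ there is a composition $f:H\to H$ of two additive coupling layers, with $f$ and $f^{-1}$ both 6-Lipschitz, such that*

$$
\sup_{0<\nu\le1}\mathcal E_r(f,\nu)\le C\exp(-cr^{1/5}).
$$

*Proof.* Apply (2) to $\mathcal C_\ell$ with $\ell=\lfloor cr^{1/5}\rfloor$ and $c$ small. If $\ell=0$, use the codebook $\{0\}$ and the moment bound of Lemma 6. ∎

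### 4.2 Linear and Polynomial Baselines

For Q2 we have the following consequence of the energy spectrum, proved in Appendix C.

**Proposition 3 (POD).** *If $1\le r\le c/\nu$, then $c/r\le\mathcal E_r(\mathrm{id},\nu)\le C/r$.*

A polynomial decoder of degree $p$ in $r$ variables takes values in a subspace of dimension at most $(r+1)^p$. Its mean squared error is therefore at least $c(r+1)^{-p}$ when $(r+1)^p\le c/\nu$. In particular, quadratic manifolds (Geelen et al., 2023) converge at best algebraically in the inviscid limit.

### 4.3 Lower Bound for Stable Autoencoders

Although only finitely many modes are forced, no fixed number of stable coordinates describes the inviscid limit exactly (Q3). The proof is in Appendix D.

**Theorem 4 (Lower bound).** *For every $r\ge2$ there is $\nu_0(r)>0$ with the following property. If $0\le\nu\le\nu_0(r)$, and $E:H\to\mathbb R^r$ and $D:\mathbb R^r\to H$ are Lipschitz with condition number $\operatorname{Lip}(E)\operatorname{Lip}(D)\le e^r$, then*

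$$
\int\|u-D(E(u))\|^2\,d\mu_\nu(u)\ge\exp(-Cr\log r).
$$

### 4.4 Reduced Dynamics

The coordinates of Theorem 2 can be advanced in discrete time without memory terms and without accumulating error (Q4).

**Corollary 5 (Closed model).** *There is $T_0>0$, independent of $r$ and $\nu$, with the following property. Let $u(t)$ be a stationary solution of (1), and let $f$ and $V$ be as constructed for Theorem 2. There is a sequence $\eta_j\in V$, with $\eta_0$ a function of $u(0)$ and $\eta_{j+1}$ a function of $\nu$, $\eta_j$, and the forcing increments on $[jT_0,(j+1)T_0]$, such that*

$$
\sup_{j\ge0}\mathbb E\,\|u(jT_0)-f^{-1}(\eta_j)\|_{L^1}\le C\exp(-cr^{1/5}).
$$

*Proof.* By Lemma 7, we can choose $T_0$ so that the flow multiplies $L^1$ distances by at most $1/4$ in expectation. Start from the codeword nearest to $u(0)$ in $L^1$. At each step, evolve the current codeword for time $T_0$ and round to the nearest codeword. Let $\eta_j$ be the image of the $j$th codeword under $f$.

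Rounding a state $v$ gives a codeword within $2\|v-u\|_{L^1}+\operatorname{dist}_{L^1}(u,\mathcal C)$ of $u$. The expected errors thus satisfy $e_0\le\delta$ and $e_{j+1}\le e_j/2+\delta$, with $\delta=C\exp(-cr^{1/5})$. ∎

## 5 Conclusion

For one-dimensional Burgers turbulence with the forcing (1), the number of stable nonlinear coordinates needed for accuracy $\varepsilon$, uniformly over $\nu\in(0,1]$, lies between orders $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\log^5(1/\varepsilon)$. The corresponding number of POD modes is of order $\varepsilon^{-2}$. The upper bound is achieved by an invertible map followed by POD, and the same map serves all these viscosities.

**Limitations and future work.** We have not determined the exact power of the logarithm. The map depends on $r$, and we claim no rate for its shorter prefixes. Its conditioners are nonlocal Lipschitz extensions from a large codebook, so we obtain neither a small network nor a training guarantee. Likewise, Corollary 5 does not bound the cost of a time step. The proof uses the Cole–Hopf transformation and does not apply to the Navier–Stokes equations.

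## AI Use Statement

This paper, including its proofs, was produced by an AI system and has not been refereed.

## Reproducibility Statement

The paper has no numerical component. Section 3 gives the assumptions, and the appendices contain the remaining proofs.

## References

- F. Ancona, O. Glass, and K. T. Nguyen. Lower compactness estimates for scalar balance laws. *Comm. Pure Appl. Math.* 65, 2012.
- A. Boritchev. Exponential convergence to the stationary measure for a class of 1D Lagrangian systems with random forcing. *Stoch. PDE: Anal. Comput.* 6, 2018.
- A. Boritchev and S. Kuksin. *One-Dimensional Turbulence and the Stochastic Burgers Equation*. AMS, 2021.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.* 22, 2022. arXiv:2009.09907.
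- C. De Lellis and F. Golse. A quantitative compactness estimate for scalar conservation laws. *Comm. Pure Appl. Math.* 58, 2005.
- W. E, K. Khanin, A. Mazel, and Ya. Sinai. Invariant measures for Burgers equation with stochastic forcing. *Ann. of Math.* 151, 2000.
- R. Geelen, S. Wright, and K. Willcox. Operator inference for non-intrusive model reduction with quadratic manifolds. *Comput. Methods Appl. Mech. Engrg.* 403, 2023.
- C. Greif and K. Urban. Decay of the Kolmogorov $n$-width for wave problems. *Appl. Math. Lett.* 96, 2019.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
- M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.
- V. Klee. Some topological properties of convex sets. *Trans. Amer. Math. Soc.* 78, 1955.
- A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
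- S. Lanthaler, R. Molinaro, P. Hadorn, and S. Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. *ICLR*, 2023.
- S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*, 2018. arXiv:1811.03591.
- J. C. Mattingly and É. Pardoux. Malliavin calculus for the stochastic 2D Navier–Stokes equation. *Comm. Pure Appl. Math.* 59, 2006.
- M. Nagumo. Über das Anfangswertproblem partieller Differentialgleichungen. *Japan. J. Math.* 18, 1942.
- A. Ouyang, H. Ke, and Q. Wang. OPINE: Orthogonal projection in invertible nonlinear embeddings for turbulent flows. arXiv:2611.00216, 2026.
- Ya. Sinai. Two results concerning asymptotic behavior of solutions of the Burgers equation with force. *J. Stat. Phys.* 64, 1991.

## A Analysis of the Flow

This appendix records two standard pathwise estimates and shows that the flow forgets its initial state at a rate independent of $\nu$.

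**Notation.** We write $\|\cdot\|_p$ for the $L^p$ norm and $|F|$ for the $C^4$ norm in $x$. Setting $u=\phi_x$ and $\phi=\psi+F$ turns (1) into

$$
\psi_t+\tfrac12(\psi_x+F_x)^2=\nu(\psi_{xx}+F_{xx}),\qquad\psi(0)=\phi_0.\tag{3}
$$

This equation makes sense for any continuous path $F$ of trigonometric polynomials of degree at most $K$. A path with $F(0)\ne0$ represents an initial kick. To restart at time $s$, we use the path $F(s+\cdot)-F(s)$. In Appendices A–C all initial data are smooth.

Put $U(u)=\sup u_x$. Since $u$ and $u_x$ have zero mean,

$$
\|u_x\|_1+\|u\|_\infty+\operatorname{osc}\phi\le C\,U(u).\tag{4}
$$

**Lemma 6 (Oleinik bound and stability).**

*(i) If $|F|\le M$ on $[0,t]$, then $U(u(t))\le C\bigl(1+M+\min\{1/t,\max\phi_0''\}\bigr)$. Consequently each moment of $U$ is bounded uniformly in $\nu$, both under $\mu_\nu$ and for all solutions of (1) at times $t\ge1$.*

*(ii) Suppose $\phi,\tilde\phi$ arise from the same $\phi_0$ and from paths $F,\tilde F$, and both velocities are bounded by $M$ on $[0,t]$. Then*

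$$
\|\phi(t)-\tilde\phi(t)\|_\infty\le|F(t)-\tilde F(t)|+(1+M)\int_0^t|F-\tilde F|\,ds .
$$

*Proof.* Differentiate (3) twice and evaluate at a maximum point of $\psi_{xx}$. By (4), $m=\max\psi_{xx}$ satisfies

$$
m'\le-(m-M)_+^2+C(m+M)M+M
$$

almost everywhere. Hence $m'\le-m^2/2$ whenever $m\ge C(1+M)$, which gives the bound in (i). The moment bounds follow by restarting at time $t-1$.

For (ii), let $\bar u=(u+\tilde u)/2$ and $\delta=\psi-\tilde\psi$. Apply the maximum principle to

$$
\delta_t+\bar u\delta_x-\nu\delta_{xx}=-\bar u(F-\tilde F)_x+\nu(F-\tilde F)_{xx}.\qquad∎
$$

**Lemma 7 (Loss of memory).** *There is $q<1$, independent of $\nu\in(0,1]$, such that any two solutions of (1) with the same forcing and deterministic smooth initial data in $H$ satisfy*

$$
\mathbb E\|u(3)-\tilde u(3)\|_1\le q\,\|u(0)-\tilde u(0)\|_1 .
$$

*Proof.* *Linearization.* Join the initial potentials by a segment. The derivative $G$ of the potential along this family solves

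$$
G_t+uG_x=\nu G_{xx},\tag{5}
$$

where $u$ now denotes the corresponding member of the family. It suffices to contract $\mathrm{TV}(G)=\|G_x\|_1$ in expectation. This quantity never increases, because $G_x$ solves a Fokker–Planck equation.

With a fixed probability $p_0>0$ we have $|F|\le1$ on $[0,1]$, and then $U(u(1))\le C$. We condition on such a past and restart the clock. Thus we may assume $\phi_0''\le C$, with two time units left.

*Reduction to arcs.* Up to a constant, $G(0)$ is the integral over $s$ of the indicators of $\{G(0)>s\}$. Almost every nontrivial level set is a union of finitely many arcs, say $n(s)$, and $\mathrm{TV}(G(0))=\int2n(s)\,ds$. Constants solve (5), so an arc may be replaced by its complement.

It is therefore enough to prove the following: if $G(0)=\mathbf 1_I$ for an arc of length at most $\pi$, then $\mathrm{TV}(G(2))\le1$ with probability at least some fixed $p>0$. The lemma then holds with $q=1-p_0p/2$. By homogeneity of the forcing we may assume $I\subset[-\pi/2,\pi/2]$.

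*A kick suppresses the arc.* Let $A>3$ be a constant to be chosen. Fix a smooth $\chi$ with $0\le\chi\le A$, equal to $A$ on $[-\pi/2,\pi/2]$ and to $0$ where $\cos x\le-1/2$. Let $\tilde\phi$ be the potential started from $\phi_0-\chi$.

First take the constant path $F^*=\Lambda\cos x$. Then $Z=e^{-\phi/2\nu}$ and $\tilde Z=e^{-\tilde\phi/2\nu}$ solve the heat equation. The maximum and minimum of the periodic heat kernel at time 1 have ratio at most $e^{C/\nu}$. Hence

$$
\frac{\tilde Z(1)}{Z(1)}-1\le e^{C/\nu}\,
\frac{\int_{\{\cos x>-1/2\}}e^{(A-\phi_0-\Lambda\cos x)/2\nu}\,dx}{\int_{\{\cos x\le-3/4\}}e^{-(\phi_0+\Lambda\cos x)/2\nu}\,dx}
\le e^{(C+A/2-\Lambda/8)/\nu}.
$$

Choose $\Lambda=\Lambda(A)$ so that the right side is at most 1. Then $\phi(1)-\tilde\phi(1)\le2\nu\log2\le2$.

For $0<\eta\le1/2$, consider the event that the actual forcing satisfies $|F|\le|F^*|+1$ on $[0,\eta]$ and $|F-F^*|\le\eta$ on $[\eta,2]$. Since $b_1\ne0$, it has a probability $p>0$, which does not depend on $\nu$. For $\eta=\eta(A)$ small, Lemma 6 gives $\phi(1)-\tilde\phi(1)\le3$ on this event.

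Direct differentiation shows that $e^{(\phi-\tilde\phi)/2\nu}$ solves (5). Initially it dominates $e^{A/2\nu}\mathbf 1_I$. The maximum principle gives

$$
0\le G(1)\le e^{-(A-3)/2\nu}.
$$

*Smoothing.* Restarting Lemma 6(i) at time $1/2$ gives $u_x\le C$ on $[1,2]$, with $C$ independent of $A$. On this interval,

$$
\frac d{dt}\|G\|^2+2\nu\|G_x\|^2=\int u_xG^2\,dx\le C\|G\|^2 .
$$

It follows that

$$
\mathrm{TV}(G(2))^2\le2\pi\int_1^2\|G_x\|^2dt\le C\nu^{-1}e^{-(A-3)/\nu}\le\frac C{A-3}.
$$

Taking $A$ large completes the proof. ∎

## B Construction of the Codebook

For $\rho>0$ let $\Omega_\rho=\{(x,y)\in\mathbb C^2:|\operatorname{Im}x|,|\operatorname{Im}y|<\rho\}$, and let $\|\cdot\|_{\Omega_\rho}$ be the supremum norm there. The bounds in the next lemma depend neither on the viscosity nor on the size of the time derivative of the forcing.

**Lemma 8 (Analytic propagator).** *There is $\tau_0>0$ with the following property. Let $\nu\in(0,1]$ and $\tau\le\tau_0$. Suppose the coefficient paths $B_{\pm k}$ of $F$ start at zero, are piecewise linear, and satisfy*

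$$
\Bigl|\int_0^te^{i\omega s}\,dB_{\pm k}(s)\Bigr|\le20\qquad\text{for all }\omega\in\mathbb R,\ 0\le t\le\tau.\tag{6}
$$

*Then there is a holomorphic function $a$ on $\Omega_1$, real on $\mathbb R^2$ and with $\|a\|_{\Omega_1}\le C$, such that for every periodic $\phi_0$,*

$$
e^{-\phi(\tau,x)/2\nu}=\frac1{\sqrt{4\pi\nu\tau}}\int_{\mathbb R}\exp\Bigl(-\frac1{2\nu}\Bigl[\phi_0(y)+\frac{(x-y)^2}{2\tau}+a(x,y)\Bigr]\Bigr)dy.\tag{7}
$$

*Proof.* *Equation for the kernel.* The function $Z=e^{-\phi/2\nu}$ solves the linear equation $Z_t=\nu Z_{xx}-F_tZ/2\nu$. A kernel of the form in (7), with time-dependent $a$, solves it if

$$
a_t+\frac{x-y}t\,a_x-\nu a_{xx}=F_t-\tfrac12a_x^2 .
$$

The evolution operator of the left side from time $s$ to time $t$ is

$$
P_{s,t}g(x,y)=\mathbb E\,g\Bigl(y+\frac st(x-y)+\sqrt{2\nu s(t-s)/t}\;\xi,\ y\Bigr),
$$

where $\xi$ is a real standard normal variable. It does not increase any of the norms $\|\cdot\|_{\Omega_\rho}$, and $\partial_xP_{s,t}=(s/t)P_{s,t}\partial_x$. We solve

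$$
a(t)=a_1(t)-\frac12\int_0^tP_{s,t}\bigl[a_x(s)^2\bigr]ds,\qquad a_1(t)=\int_0^tP_{s,t}F_t(s)\,ds.\tag{8}
$$

*The linear term.* The function $a_1$ is a fixed linear combination of integrals

$$
\int_0^t\exp\Bigl(\pm ik\bigl(y+\tfrac st(x-y)\bigr)-\nu k^2\frac{s(t-s)}t\Bigr)dB(s),
$$

with $B$ one of the coefficient paths. On $\Omega_2$, the integrand is $e^{i\omega s}$, with $\omega=\pm k\operatorname{Re}(x-y)/t$, times a function of $s$ whose supremum and total variation are at most $C$. Differentiation in $x$ adds only the factor $\pm iks/t$. Integration by parts and (6) therefore bound both $a_1$ and $w_1=\partial_xa_1$ on $\Omega_2$ by a constant $C_1$.

*The nonlinear terms.* For $n\ge2$ define

$$
w_n(t)=-\frac12\sum_{i+j=n}\int_0^t\frac st\,P_{s,t}\,\partial_x\bigl(w_iw_j\bigr)(s)\,ds,\qquad C_n=\frac e2\sum_{i+j=n}C_iC_j .
$$

Following the method of Nagumo (1942), we prove by induction that

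$$
\|w_n(t)\|_{\Omega_{2-\delta}}\le C_n(t/\delta)^{n-1}\qquad(0<\delta\le1).
$$

Apply Cauchy's estimate on discs of radius $\delta/(n-1)$. Since $(1+1/m)^m\le e$, the inductive hypothesis gives

$$
\|\partial_x(w_iw_j)(s)\|_{\Omega_{2-\delta}}\le e(n-1)\,C_iC_j\,s^{n-2}\delta^{-(n-1)}.
$$

Integration in $s$ cancels the factor $n-1$ and completes the induction.

The Catalan recursion gives $C_n\le C_1(2eC_1)^{n-1}$. For $t\le\tau_0=\min\{1,1/(4eC_1)\}$, the series $w=\sum_nw_n$ therefore converges on $\Omega_1$ and is bounded by $2C_1$. Put $a=a_1-\frac12\int_0^tP_{s,t}[w^2]\,ds$. Then $a_x=w$, so $a$ solves (8), and $\|a\|_{\Omega_1}\le C$.

Finally, $a$ is invariant under $(x,y)\mapsto(x+2\pi,y+2\pi)$. It tends to zero uniformly as $t\to0$, because $F_t$ is bounded. The right side of (7), with $t$ in place of $\tau$, is thus a periodic solution of the equation for $Z$ with the correct initial value. Uniqueness gives (7). ∎

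*Proof of Theorem 1.* We may assume that $\ell$ is large. Fix an integer $j_0$ with $q^{j_0}\le e^{-2}$, and put

$$
T=3j_0\ell,\qquad\tau=1/\ell,\qquad h=\tau/\lceil e^{6\ell}\rceil .
$$

*Forgetting the initial state.* Let $u$ be a stationary solution, and let $u^0$ be the solution started from zero with the same forcing. Put $v=u(T)-u^0(T)$. Lemma 7 gives $\mathbb E\|v\|_1\le Ce^{-2\ell}$. Since $\|v\|^2\le C\|v\|_1^{1/2}\|v\|_\infty^{3/2}$, the Cauchy–Schwarz inequality and Lemma 6 give

$$
\mathbb E\|u(T)-u^0(T)\|^2\le Ce^{-\ell}.\tag{9}
$$

*Typical forcing.* Let $F^h$ be the piecewise linear interpolant of $F$ with mesh $h$. Let $\mathcal G$ be the event that both of the following hold on $[0,T]$:

1. every $B_{\pm k}$ oscillates by at most $h^{1/3}$ on each mesh interval;
2. the interpolated paths, restarted at any multiple of $\tau$ below $T$, satisfy (6).

The first condition fails with probability at most $CTh^{-1}\exp(-ch^{-1/3})$. When it holds, the integral in (6) is at most $2/(h^2|\omega|)$, so only $|\omega|\le h^{-2}$ matters. The integral is also $h^{-1}$-Lipschitz in each of $\omega$ and $t$. It thus suffices to bound it by 18 on a grid of $Ch^{-4}$ points.

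At each grid point, the real and imaginary parts are centered Gaussians of variance at most $\tau$. The bound fails there with probability at most $4e^{-81\ell}$. A union bound gives $\mathbb P(\mathcal G^c)\le e^{-2\ell}$.

On $\mathcal G$, the increments of $F$ and $F^h$ over times at most 1 are bounded by $C\ell$, by (6) with $\omega=0$. Let $\phi^0$ and $\phi^h$ be the potentials started from zero and driven by these two paths. By Lemma 6, both have $U\le C\ell$ on $[0,T]$, and

$$
\|\phi^0(T)-\phi^h(T)\|_\infty\le C\ell\,Th^{1/3}\le C\ell^2e^{-2\ell}.\tag{10}
$$

*One step.* Write $\phi_i=\phi^h(i\tau)$, let $a^{(i)}$ be the function of Lemma 8 for the $i$th step, and put

$$
Q_i(x,y)=\phi_i(y)+\tfrac\ell2(x-y)^2+a^{(i)}(x,y).
$$

The oscillation of $\phi_i+a^{(i)}$ is at most $C\ell$. The region $|y-x|>R$ therefore contributes a fraction at most $2\exp(C\ell/\nu-R^2\ell/4\nu)$ of the integral in (7). For a large constant $R$ this is at most $e^{-2\ell}$. Up to an additive constant independent of $x$, we obtain

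$$
\phi_{i+1}(x)=S_\nu[Q_i(x,\cdot)]+O(e^{-2\ell}),\qquad 
S_\nu[Q]=-2\nu\log\Bigl(\frac1{2R}\int_{x-R}^{x+R}e^{-Q(y)/2\nu}dy\Bigr).\tag{11}
$$

The functional $S_\nu$ commutes with adding constants and is 1-Lipschitz in the supremum norm. Errors in (11) therefore add without being amplified.

We also need continuity in $\nu$. Let $\varrho\propto e^{-Q/2\nu}$ be the Gibbs density relative to the uniform probability measure on the window. Differentiation shows that $\partial_\nu S_\nu[Q]$ is twice the average of $\varrho\log\varrho$. Since $Q_i$ is $C\ell$-Lipschitz in $y$ on the window, $\varrho\le C\ell/\nu$. Hence $0\le\partial_\nu S_\nu\le2\log(C\ell/\nu)$, and

$$
|S_\nu[Q_i]-S_{\nu'}[Q_i]|\le C\sqrt{\ell\,|\nu-\nu'|}.\tag{12}
$$

*Counting.* Consider the holomorphic functions bounded by $C$ on $\Omega_1$, with the supremum norm on the real set $\{0\le x\le2\pi,\ |y-x|\le R\}$. They can be partitioned into $e^{C\ell^3}$ classes of diameter at most $e^{-2\ell}$ (Kolmogorov and Tikhomirov, 1959). Indeed, cover that set by boundedly many squares of side $1/2$. On each square, keep $O(\ell^2)$ Taylor coefficients with $O(\ell)$ bits each.

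Assign a code to each pair consisting of a viscosity and a path in $\mathcal G$. The code records $\nu$ to accuracy $e^{-4\ell}$ and the classes of the $T/\tau=O(\ell^2)$ functions $a^{(i)}$. There are at most $e^{C\ell^5}$ codes.

By (10)–(12), two pairs with the same code produce final potentials $\phi^0(T)$ and $\tilde\phi^0(T)$ that differ, up to a constant, by at most $C\ell^3e^{-2\ell}$. Integration by parts and (4) give

$$
\|u^0(T)-\tilde u^0(T)\|^2\le C\ell^3e^{-2\ell}\,\|u^0_x(T)-\tilde u^0_x(T)\|_1\le C\ell^4e^{-2\ell}\le Ce^{-\ell}.
$$

Let $\mathcal C_\ell$ consist of $0$ and of one field $u^0(T)$ for each code that occurs. On $\mathcal G$ we have $\operatorname{dist}(u^0(T),\mathcal C_\ell)^2\le Ce^{-\ell}$. The complement contributes at most

$$
\mathbb E\bigl[\|u^0(T)\|^2\mathbf 1_{\mathcal G^c}\bigr]\le C\,\mathbb P(\mathcal G^c)^{1/2}\le Ce^{-\ell}.
$$

Together with (9), this proves the theorem. ∎

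## C Analysis of POD

*Proof of Proposition 3.* By uniqueness, $\mu_\nu$ is translation invariant. Its mean is therefore zero, and its covariance is diagonal in the Fourier basis. By (4), $|\hat u_k|\le CU/|k|$. The eigenvalues at wavenumber $k$ are thus at most $C/k^2$, which gives the upper bound.

Let $v$ be the Fourier truncation of $u$ to wavenumbers at most $m$, where $m\ge K$. Itô's formula for $\|v\|^2$, stationarity, and $\int v_xv^2dx=0$ give

$$
2\pi\kappa=2\nu\,\mathbb E\|v_x\|^2-\mathbb E\int v_x(u+v)(u-v)\,dx .
$$

We have $\|v_x\|^2\le CmU^2$. Also $\|v\|_\infty\le CU$, because $v$ is the convolution of $u_x$ with a partial sum of the sawtooth series, and these sums are uniformly bounded. By Lemma 6,

$$
2\pi\kappa\le C\nu m+C\sqrt m\,\bigl(\mathbb E\|u-v\|^2\bigr)^{1/2}.
$$

For $K\le m\le c/\nu$, the eigenvalues above wavenumber $m$ therefore sum to at least $c/m$. POD captures at most $r$ of them, and each is at most $C/m^2$. Its error is at least $c/m-Cr/m^2$. Take $m$ to be a large constant multiple of $r$. ∎

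## D Analysis of the Lower Bound

We work at $\nu=0$, where (3) is understood in the viscosity sense. The plan is to follow $n$ particles on the graph of $u$ and to show that their joint law is too spread out to be carried by a few graphs. The characteristics of (3) are

$$
\dot\gamma=v,\qquad\dot p=-vF_{xx}(t,\gamma),\qquad v=p+F_x(t,\gamma).\tag{13}
$$

Equivalently, $d\gamma=v\,dt$ and $dv=F_x(dt,\gamma)$. For bounded initial data and short times, the solution of (13) and its derivatives in the initial data are bounded holomorphic functions of the path $F$ on the complex ball $\sup_t|F|<2$.

We use the following inequality of Carbery and Wright (2001). A nonzero real polynomial $P$ of degree at most $d$ in Gaussian variables satisfies

$$
\mathbb P\bigl(|P|\le\delta\|P\|_{L^2(\mathbb P)}\bigr)\le Cd\,\delta^{1/d},\tag{14}
$$

with an absolute constant. By piecewise linear approximation, the same holds for continuous polynomials of a Brownian path.

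**Lemma 9 (Density of $n$ particles).** *Let $n$ be large and $t_*=n^{-57}$. Start $n$ characteristics in $[0,2\pi]$ with velocities bounded by $C$ and separated by at least $c/n$. Let $Y=(\gamma_j(t_*),v_j(t_*))_{j\le n}$. There is an event $\mathcal H$ of probability at least $1/2$, on which $|F|\le1$ up to time $t_*$, such that*

$$
\mathbb P(\mathcal H\cap\{Y\in S\})\le e^{Cn^2\log n}\operatorname{vol}(S)
$$

*for every Borel set $S\subset\mathbb R^{2n}$.*

*Proof.* Put $\tau=n^{-60}$ and $\sigma=\tau^{7n}$. For $z\in\mathbb R^{2n}$, let $(\alpha_j(t),\beta_j(t))$ be the derivative of $(\gamma_j(t),v_j(t))$ with respect to the initial data in the direction $z$. Define

$$
X_z(t)=\sum_j\alpha_j(t)\,e^{i\gamma_j(t)}.
$$

Let $\mathcal H_0$ be the event that $|F|\le n^{-2}$ on $[0,t_*]$. Its probability tends to 1. While this bound holds, the velocities remain $c/2n$-separated and the linearized flow is within $1/2$ of the identity.

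*Conditional mean.* Fix a unit vector $z$. Condition on the past up to a time $s\le t_*-\tau$, and suppose that $|F|\le n^{-2}$ so far. Each $v_j$ is a continuous martingale with quadratic variation $\kappa t$, and hence a multiple of a Brownian motion. Thus $\gamma_j(s+t)$ is Gaussian, with mean $\gamma_j(s)+tv_j(s)$ and variance $\kappa t^3/3$. Differentiating its characteristic function in the data at time $s$ gives

$$
\mathbb EX_z(s+t)=e^{-\kappa t^3/6}\,y(t),\qquad 
y(t)=\sum_j\bigl(\alpha_j(s)+t\beta_j(s)\bigr)e^{i\gamma_j(s)+itv_j(s)}.
$$

We bound $y$ from below as in Turán's method. Choose $j$ with $|(\alpha_j(s),\beta_j(s))|\ge1/(2\sqrt n)$. Let $\mathsf T$ be the shift by $\theta=\tau/2n$, and apply $\prod_{l\ne j}(\mathsf T-e^{i\theta v_l(s)})^2$ to $y$. This annihilates every term except the $j$th.

On the two coefficients of that term, the operator acts by a triangular matrix of norm at most $9^n$, with diagonal entries of modulus at least $(c\theta/n)^{2n}$. Its least singular value is therefore at least $9^{-n}(c\theta/n)^{4n}$. Evaluating the result at $0$ and $\theta$ yields

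$$
\max_{0\le k<2n}|y(k\theta)|\ge C^{-n}\,\theta\,(\theta/n)^{4n}\ge8\tau^{5n}.
$$

Hence for some $t\le\tau$, the variable $X=X_z(s+t)$ satisfies $|\mathbb EX|\ge4\tau^{5n}$.

*Small values are unlikely.* As a function of the increment path $W$ of $F$ on $[s,s+\tau]$, the variable $X$ is holomorphic and bounded by $Cn$ on the complex unit ball. Let $P$ be its Taylor polynomial of degree $30n$. If $\sup|W|\le\tau^{1/3}$, then $|X-P|\le Cn\tau^{10n}$. The complementary event has probability at most $Ce^{-cn^{20}}$.

Both $X$ and $P$ have $L^2(\mathbb P)$ norm at most $Cn$. For $X$, this holds because $(\alpha_j,\beta_j)$ solves a linear stochastic equation with bounded coefficients. For $P$, the homogeneous term of degree $k\ge1$ has norm at most $Cn(Ck\tau)^{k/2}$. It follows that $\mathbb E|X-P|\le\tau^{9n}$.

The real or the imaginary part of $P$ thus has $L^2(\mathbb P)$ norm at least $\tau^{5n}$. By (14),

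$$
\mathbb P(|P|\le\tau^{6n})\le Cn\,\tau^{1/30}=C/n .
$$

Markov's inequality for $X-P$ now gives $\mathbb P(|X|\le2\sigma)\le1/2$.

*All directions.* Apply this conditional bound on the $n^3$ successive intervals of length $\tau$ in $[0,t_*]$. For each unit $z$,

$$
\mathbb P\bigl(\mathcal H_0\cap\{\sup_t|X_z(t)|\le2\sigma\}\bigr)\le2^{-n^3}.
$$

The map $z\mapsto X_z$ is linear, and $|X_z|\le Cn|z|$ on $\mathcal H_0$. The unit sphere has a $\sigma/(Cn)$-net with at most $e^{Cn^2\log n}$ points. By a union bound, the event

$$
\mathcal H=\mathcal H_0\cap\{\sup_t|X_z(t)|\ge\sigma\text{ for every unit }z\}
$$

has probability at least $1/2$.

*Derivative in the forcing.* Divide $[0,t_*]$ into $m=\lceil1/\sigma\rceil$ equal intervals. Let $\zeta\in\mathbb R^{2m}$ list the increments of $B_1$ and $B_{-1}$ over them. Condition on the corresponding bridges and on all other Brownian motions.

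For a variation $\delta F$ that is Lipschitz in time and vanishes at time zero, the linearized equations give

$$
\sum_j\bigl(\alpha_j\,\delta v_j-\beta_j\,\delta\gamma_j\bigr)(t_*)=\int_0^{t_*}\sum_j\alpha_j(t)\,\delta F_{xt}(t,\gamma_j(t))\,dt .
$$

This follows by differentiation in $t$ when $F$ is smooth, and by continuity in general. When a single coordinate of $\zeta$ is varied, the right side is $\pm b_1$ times the real or imaginary part of the average of $X_z$ over the corresponding interval.

On $\mathcal H$, the function $X_z$ is $Cn$-Lipschitz in $t$, so one of these averages has modulus at least $\sigma/2$. As $z$ varies over the unit sphere, the vector $(-\beta_j,\alpha_j)_j$ at time $t_*$ takes every direction and has norm at most 2. Hence the $2n\times2m$ matrix $\partial_\zeta Y$ has least singular value at least $c\sigma$.

Select $2n$ columns whose determinant has the largest modulus. By Cramer's rule, every column is a combination of these with coefficients of modulus at most 1. The selected square matrix therefore has least singular value at least $c\sigma/\sqrt{4nm}\ge\sigma^2$.

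*Change of variables.* There are at most $(2m)^{2n}$ selections. Fix one, and condition on the other coordinates of $\zeta$. The selected coordinates have density at most $(m/t_*)^n$, and on $\mathcal H$ they lie in $[-1,1]^{2n}$. Cover this set by at most $(3/\sigma^3)^{2n}$ cubes of side $\sigma^3$.

Consider a cube containing a point of $\mathcal H$ at which this selection is made. By Cauchy's estimates, the second derivative of $Y$ has norm at most $Cn^2$ on it. Hence $Y$ is injective on the cube, with Jacobian at least $(\sigma^2/2)^{2n}$. Summing over cubes and selections gives

$$
\mathbb P(\mathcal H\cap\{Y\in S\})\le(2m)^{2n}(m/t_*)^n(3/\sigma^3)^{2n}(2/\sigma^2)^{2n}\operatorname{vol}(S).
$$

Since $\log(1/\sigma)=420\,n\log n$, this is the required bound. ∎

*Proof of Theorem 4.* By appending unused coordinates, we may assume that $r$ is large. Put $n=3r$.

*Choice of particles.* The moment bounds of Lemma 6 pass to $\mu_0$. So does the bound $\mathbb E\|u\|^2\ge c$ from Proposition 3. Thus, with $\mu_0$-probability at least some $c_0>0$, a field $u_0$ satisfies $U(u_0)\le C$ and $\sup u_0\ge c$. Fix such a field, taken right-continuous.

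Let $\Gamma$ be the set of points $x$ such that $|u_0(y)-u_0(x)|\le\Lambda|y-x|$ for all $y$. By (4) and the maximal inequality for the measure $u_0'$, its complement has measure at most $C/\Lambda$.

Start at a point where $u_0\le0$, and let $\bar u$ be the running maximum of $u_0$ over one period. It is nondecreasing and $C$-Lipschitz, and it increases by at least $c$. Its derivative vanishes almost everywhere on $\{\bar u\ne u_0\}$. For a large constant $\Lambda$, the set $u_0(\Gamma)$ therefore has measure at least $\int_\Gamma\bar u'\,dx\ge c/2$. Choose $x_1,\dots,x_n\in\Gamma$ whose velocities $v_j=u_0(x_j)$ are separated by at least $c/n$, and apply Lemma 9.

*The particles stay on the graph.* The initial potential lies between the two smooth periodic functions

$$
\phi_0(x_j)+v_j\sin(y-x_j)\pm C\bigl(1-\cos(y-x_j)\bigr).
$$

On $\mathcal H$, both generate classical solutions up to time $t_*$, with bounded second derivatives. They share the characteristic from $x_j$ and have the same value and slope along it. By the comparison principle, at time $t_*$,

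$$
|\phi(y)-\phi(\gamma_j)-v_j\,(y-\gamma_j)|\le C|y-\gamma_j|^2 .
$$

Suppose that $\|u(t_*)-g\|\le\varepsilon$ for a fixed $g\in H$. Let $\bar g(x)$ be the average of $g$ over $[x,x+\varepsilon^{2/3}]$. Then $|v_j-\bar g(\gamma_j)|\le C\varepsilon^{2/3}$ at time $t_*$ for every $j$. This confines $Y$ to a set of volume at most $(C\varepsilon^{2/3})^n$. Lemma 9 gives

$$
\mathbb P\bigl(\mathcal H\cap\{\|u(t_*)-g\|\le\varepsilon\}\bigr)\le e^{Cr^2\log r}\,\varepsilon^{2r}.\tag{15}
$$

*Covering the reconstructions.* By a volume estimate in the latent space, the image of $\{\|u\|\le e^r\}$ under $D\circ E$ is covered by $(Ce^{2r}/\varepsilon)^r$ balls of radius $\varepsilon/2$. Every field in

$$
\mathcal A=\{u:\ \|u\|\le e^r,\ \|u-D(E(u))\|\le\varepsilon/2\}
$$

is within $\varepsilon$ of one of their centers. Take $\varepsilon=\exp(-C'r\log r)$ with $C'$ large. For each $u_0$ as above, (15) gives

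$$
\mathbb P(u(t_*)\in\mathcal A)\le\tfrac12+e^{Cr^2\log r}\varepsilon^r\le\tfrac34 .
$$

Stationarity now implies $\mu_0(\mathcal A^c)\ge c_0/4$. For large $r$ we have $\mu_0(\|u\|>e^r)\le c_0/8$. Hence

$$
\int\min\{1,\|u-D(E(u))\|\}\,d\mu_0\ge c_0\varepsilon/16 .
$$

*Positive viscosity.* The integrand is bounded by 1 and is $(1+e^r)$-Lipschitz. Weak convergence $\mu_\nu\to\mu_0$ is uniform over this class of functions. The integral against $\mu_\nu$ is thus at least $c_0\varepsilon/32$ for all $\nu\le\nu_0(r)$ and all admissible $E$ and $D$. The Cauchy–Schwarz inequality completes the proof. ∎
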